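\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\K}{{\mathsf K}}\newcommand{\N}{{\mathsf N}}\newcommand{\M}{{\mathsf M}}
\newcommand{\B}{{\mathsf B}}\newcommand{\R}{{\mathsf R}}\newcommand{\q}{{\mathsf q}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Ac}{{\mathcal A}}\newcommand{\Bc}{{\mathcal B}}\newcommand{\Fc}{{\mathcal F}}
\newcommand{\Gc}{{\mathcal G}}\newcommand{\Ic}{{\mathcal I}}\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Pc}{{\mathcal P}}\newcommand{\Qc}{{\mathcal Q}}\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Vc}{{\mathcal V}}\newcommand{\Wc}{{\mathcal W}}
\newtheorem{thm}{Theorem}\newtheorem{cor}{Corollary}\newtheorem{lem}{Lemma}
\theoremstyle{definition}\newtheorem{rem}{Remark}

\begin{document}
\title{On Which Functions Can Be Retrieved at No Extra Load in Coded Caching with Symmetric Uncoded Placement}
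\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wan, Sun, Ji, Tuninetti and Caire showed that cache-aided users can retrieve scalar linear functions of the files at the worst-case load that is optimal, under uncoded placement, for retrieving the files themselves. This paper asks which other families of symbol-wise functions are \emph{free} in this sense. There are $\N\geq2$ files, each of which may be requested. The placement is uncoded and the same for all files, while the delivery is arbitrary and may have vanishing error.

Over a prime field, the scalar linear functions are shown to be \emph{maximal}. Adding to them one function that cannot be computed from a single linear combination strictly increases the optimal load at memory $2\N/\K$, for every large number $\K$ of users. Over an alphabet of prime size they are also \emph{unique} among quasigroup operations: a family of such operations is free if and only if it is scalar linear after a relabeling of the symbols. Uniqueness fails over alphabets of size $p^2$, $p$ an odd prime. This follows from a third result, that linear functions with matrix coefficients are free whenever their matrix pencils commute.
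\end{abstract}

\begin{IEEEkeywords}
Coded caching; function retrieval; converse bounds; quasigroups; Manin matrices.
\end{IEEEkeywords}

\section{Introduction}
In the caching system of Maddah-Ali and Niesen (MAN)~\cite{man}, a server with $\N$ files serves $\K$ users over a shared link. When each symbol is cached by $t$ users, the MAN scheme sends one multicast message to every set of $t+1$ users. Yu, Maddah-Ali and Avestimehr (YMA)~\cite{yma} found that $\binom{\K-\N}{t+1}$ of these messages can always be omitted. The resulting worst-case load is optimal under uncoded placement~\cite{yma,wtp}. Wan \emph{et al.}~\cite{slfr} then showed that the same load suffices when each user requests a linear combination of the files. They proposed this as a first step towards general functions.

The MAN messages can carry any symbol-wise functions with values in the file alphabet. Linearity is used in~\cite{slfr} only to rebuild the omitted messages, through an identity among the minors of the demand matrix. A different code might save as much without that identity. In particular, one might expect that a function of very small entropy can be added to the linear demands at no cost. This leads to our question: \emph{does achieving the YMA load force the demanded functions to be scalar linear?}

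We know of no earlier work on this question. Ma and Tuninetti~\cite{matun} fixed the scalar linear demands and determined which coefficients a linear MAN-type delivery may use. Schemes for general linear functions and for matrix products were given in~\cite{general,matmul}. Once the placement is fixed, the delivery is a computation broadcast problem. For that problem, Sun and Jafar~\cite{sunjafar} showed that entropies alone do not determine the capacity, the linear case is solved for three users~\cite{yaojafar}, and graph-based bounds are available for nonlinear demands~\cite{malak}. Closest in spirit are two results from other settings. Han and Kobayashi~\cite{hk} classified the functions whose distributed computation costs as much as recovering the sources. Mat\'u\v{s}~\cite{matus} showed that certain exact entropy equalities force a group structure. Here the equalities hold only up to $o(n)$, for blocks of length $n$ and given an arbitrary broadcast, while the conclusion must concern a single symbol.

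Our results, all for symbol-wise functions and symmetric uncoded placement, are as follows.
\begin{itemize}
\item \emph{Maximality.} Over a prime field, the only functions that can be added for free to the scalar linear functions are those that a user can compute from one of them. Over any finite field, the same holds for functions whose periods form a subspace.
\item \emph{Uniqueness.} Without assuming that any linear function is requested, a free family of quasigroup operations must come from a group. If the alphabet size is prime, the family is free exactly when it is a relabeled scalar linear family. One value of $\K$ and one memory size decide this.
\item \emph{New free families.} Matrix-coefficient functions with commuting pencils are free. They include a family of convolutions that no relabeling makes scalar linear.
\end{itemize}
Thus, over prime alphabets, the theorem of~\cite{slfr} has converses that hold against all delivery codes. The proofs start by showing that, for $t=2$, every optimal code obeys the local relations of the MAN messages.

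\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the main results. Section~\ref{sec:structure} describes the structure of an optimal delivery. The three theorems are proved in Sections~\ref{sec:max}--\ref{sec:ach}, each of which opens with an example. Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in the Appendices.

\subsection{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $[0:n]=\{0,\ldots,n\}$, and set $\binom{x}{y}=0$ if $x<y$. System parameters are in sans-serif type. Entropies are in base $\q$, the alphabet size. A function of symbols is applied to a sequence, or to a collection of sequences, entry by entry. A \emph{form} is an $\F_\q$-linear map $\F_\q^\N\to\F_\q$. Two forms are \emph{parallel} if they are linearly dependent.

\section{System Model and Related Results}\label{sec:model}
\subsection{System Model}
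The server has $\N\geq2$ files, each consisting of $\B$ independent uniform symbols from an alphabet $\Qc$ of size $\q\geq2$. Each position in $[\B]$ thus carries a vector $x=(x_1,\ldots,x_\N)\in\Qc^\N$. A \emph{demand family} $\Fc$ is a finite set of functions on $\Qc^\N$ that contains the projections $x_1,\ldots,x_\N$.

\emph{Cache Placement Phase.} We use the uncoded and symmetric placements of~\cite{slfr}. The set $[\B]$ is partitioned into sets $\Ic_\Wc$, $\Wc\subseteq[\K]$, of arbitrary sizes. User $k$ stores the symbols of all files at the positions in $\Ic_\Wc$ for every $\Wc\ni k$, subject to $\N\sum_{\Wc\ni k}|\Ic_\Wc|\leq\M\B$.

\emph{Delivery Phase.} User $k$ chooses $f_k\in\Fc$ and wants its value at all $\B$ positions. The demands are known to everyone. The server broadcasts at most $\R\B$ symbols. The encoder and the decoders are arbitrary.

\emph{Objective.} Let $\R^\star_\Fc(\K,\M)$ be the infimum of the loads $\R$ for which there is a sequence of schemes, with $\B\to\infty$, whose error probability tends to zero for every demand vector.

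\subsection{Review of the YMA Load and of Scalar Linear Retrieval}
Let $\R_{\rm YMA}(\K,\M)$ be the lower convex envelope of the points $(\N t/\K,\,r_t)$, $t\in[0:\K]$, where
\begin{equation}\label{eq:yma}
r_t=\frac{\binom{\K}{t+1}-\binom{\K-\N}{t+1}}{\binom{\K}{t}}=\frac{\sum_{j\in[\N]}\binom{\K-j}{t}}{\binom{\K}{t}}.
\end{equation}
Since the files may be requested, $\R^\star_\Fc\geq\R_{\rm YMA}$ by~\cite{yma}. We call $\Fc$ \emph{free} if equality holds for all $\K$ and $\M$. The main result of~\cite{slfr} implies that, for $\Qc=\F_\q$, the family $\Fc_{\rm lin}$ of all forms is free. Our converses use only the point $t=2$, that is, the equality
\begin{equation}\label{eq:tight}
\R^\star_\Fc(\K,2\N/\K)=\R_{\rm YMA}(\K,2\N/\K).
\end{equation}

\section{Main Results and Discussion}\label{sec:main}
A \emph{period} of a function $g$ on $\F_\q^\N$ is a vector $v$ with $g(x+v)=g(x)$ for all $x$.

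\begin{thm}[Maximality]\label{thm:max}
Let $\Qc=\F_\q$, and let $g$ be a function on $\F_\q^\N$, with any range, whose periods form an $\F_\q$-subspace. Let $\Fc=\Fc_{\rm lin}\cup\{g\}$. If $g$ is a function of a single form, then $\Fc$ is free. Otherwise, for all sufficiently large $\K$,
\[
\R^\star_\Fc(\K,2\N/\K)>\R_{\rm YMA}(\K,2\N/\K).
\]
\end{thm}

The periods always form an additive group, so the hypothesis is automatic over a prime field. This gives the following.

\begin{cor}\label{cor:prime}
Let $\q$ be prime. A family containing $\Fc_{\rm lin}$ is free if and only if each of its members is a function of a single form.
\end{cor}

The hypothesis also holds for every polynomial $g$ of degree less than the characteristic $p$ of $\F_\q$. Indeed, if $v$ is a period, then $g(x+\lambda v)-g(x)$ has degree less than $p$ in $\lambda$ and vanishes on $\F_p$, so it is zero.

Next we drop the assumption that the linear functions belong to $\Fc$. A nonconstant $f:\Qc^\N\to\Qc$ is \emph{Latin} if it is a bijection in each variable on which it depends, whenever the other variables are fixed. In other words, it is a quasigroup operation on some of the files. A family is \emph{scalar linear up to relabeling} if there are bijections $\pi_1,\ldots,\pi_\N:\Qc\to\F_\q$ such that each member is a one-to-one function of some form in $\pi_1(x_1),\ldots,\pi_\N(x_\N)$.

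\begin{thm}[Uniqueness]\label{thm:latin}
Let $\Fc$ be a demand family of Latin functions, and suppose that~\eqref{eq:tight} holds for one $\K\geq|\Fc|+2$. Then the file alphabets can be identified with groups $\Gamma_1,\ldots,\Gamma_\N$ so that the level sets of each $f\in\Fc$ are the left cosets of a subgroup of $\Gamma_1\times\cdots\times\Gamma_\N$.

If $\q$ is prime, the following are equivalent for a demand family $\Fc$ of Latin functions: (a)~$\Fc$ is free; (b)~\eqref{eq:tight} holds for one $\K\geq|\Fc|+2$; (c)~$\Fc$ is scalar linear up to relabeling.
\end{thm}

Finally, let $\Qc=\F^d$ for a finite field $\F$. The \emph{pencil} of a function $f(x)=\sum_iT_{f,i}x_i$, with $T_{f,i}\in\F^{d\times d}$, is $T_f(z)=\sum_iz_iT_{f,i}$, where the $z_i$ are commuting indeterminates.

\begin{thm}[Achievability]\label{thm:ach}
A demand family of $\F$-linear functions $(\F^d)^\N\to\F^d$ whose pencils commute pairwise is free. For every odd prime $p$ and every $\N\geq2$, there is such a family of Latin functions on an alphabet of size $p^2$ that is not scalar linear up to relabeling.
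\end{thm}

\begin{rem}[High-level ideas]
At $t=2$, an optimal broadcast leaves an uncertainty of only $O(\K)$ subfiles about the $\N\binom{\K}{2}$ subfiles of the library. A user who requests $g$ therefore sees $g$ at many strongly dependent arguments. If $g$ is not a function of one form, these values reveal more than the user's cache can hold, however small the entropy of $g$ is. This gives Theorem~\ref{thm:max}. For Theorem~\ref{thm:latin} we resample one file, given the broadcast and the other files, and show that the change acts as a symmetry of all the demands.
\end{rem}

\begin{rem}[Scope]
The converses give a strict gap, which persists as $\B\to\infty$, but they do not estimate its size. In Theorem~\ref{thm:max} the threshold on $\K$ depends on $g$, and only one user requests $g$. Coded placements, and uncoded placements that differ between files, are not covered.
\end{rem}

\section{Structure of an Optimal Delivery}\label{sec:structure}
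The first lemma, proved in Appendix~\ref{app:reduce}, reduces~\eqref{eq:tight} to the MAN placement.

\begin{lem}\label{lem:reduce}
Suppose that $\K\geq\N+2$ and that~\eqref{eq:tight} holds. For every demand vector there are, for a sequence $n\to\infty$, independent uniform variables $S_{ab}=S_{ba}\in(\Qc^\N)^n$, indexed by the pairs of users, and a random variable $X$, such that
\begin{equation}\label{eq:code}
H(X)\leq n\sum_{j\in[\N]}\binom{\K-j}{2}+o(n),\qquad H(f_k(S)\mid X,Z_k)=o(n),\quad k\in[\K].
\end{equation}
Here $S$ is the collection of all $S_{ab}$, and $Z_k=(S_{kj})_{j\neq k}$.
\end{lem}

Fix such a sequence. For a variable $U$ that depends on $n$ and has entropy $O(n)$, put
\[
h(U)=\lim_{n\to\infty}H(U\mid X)/n .
\]
Only countably many variables will occur, so we pass to a subsequence along which all these limits exist. We define $h(U\mid V)$ and the mutual information $I_h$ from $h$ as usual. They satisfy all Shannon inequalities. We use the following terms.
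\begin{itemize}
\item $U$ \emph{determines} $V$ if $h(V\mid U)=0$. By~\eqref{eq:code}, $Z_k$ determines $f_k(S)$.
\item A variable $V\in\Tc^n$, for a fixed finite set $\Tc$, is \emph{full} if $h(V)=\log_\q|\Tc|$.
\item A \emph{copy of $V$ over $U$} is drawn from the conditional law of $V$ given $(X,U)$, conditionally independently of all earlier variables. This device goes back to Zhang and Yeung~\cite{zy}.
\end{itemize}
The next lemma, proved in Appendix~\ref{app:single}, takes us from blocks to single symbols.

\begin{lem}\label{lem:single}
If $V\in\Tc^n$ is full and $\tau$ is uniform on $\Tc$, then $h(\gamma(V))=H(\gamma(\tau))$ for every function $\gamma$ on $\Tc$.
\end{lem}

An ordered set of users $(\ell_1,\ldots,\ell_\N)$ is a \emph{leader set} if $(f_{\ell_1},\ldots,f_{\ell_\N})$ is a bijection of $\Qc^\N$. Its \emph{basic blocks} are the variables $f_{\ell_j}(S_{ab})$ for which $\{a,b\}$ meets $\{\ell_1,\ldots,\ell_j\}$. The following is the equality case of the converse in~\cite{yma,wtp}.

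\begin{lem}\label{lem:leader}
For $r\in[\N]$, the basic blocks whose pair meets $\{\ell_1,\ldots,\ell_r\}$ determine $Z_{\ell_1},\ldots,Z_{\ell_r}$. The collection of all basic blocks is full and determines $S$. In particular, $h(S)\leq\N^2\K$, and the cache of every leader is full.
\end{lem}
\begin{proof}
Use induction on $r$. For a pair $\{a,b\}$ containing $\ell_r$, the blocks $f_{\ell_j}(S_{ab})$ with $j\geq r$ are basic, and those with $j<r$ are determined by $Z_{\ell_j}$. Together they give $S_{ab}$. This proves the first claim. For $r=\N$ we get every $f_{\ell_j}(S)$, and hence $S$. The number of basic blocks is $\N\binom{\K}{2}-\sum_j\binom{\K-j}{2}\leq\N^2\K$. By~\eqref{eq:code}, $h(S)$ is at least this number, so the basic blocks are jointly full. Thus $Z_{\ell_1}$ is full, and the leaders may be reordered.
\end{proof}

Call two users \emph{compatible} if they belong to a common leader set. Part~(b) of the next lemma is the relation that a MAN message would impose. It holds for every optimal code.

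\begin{lem}\label{lem:local}
(a) If $a,b$ are compatible, then $G_{ab}:=(S_{ab},f_b(Z_a))$ determines $f_a(Z_b)$.

(b) If $a,b,c$ are pairwise compatible, then any two of $f_a(S_{bc})$, $f_b(S_{ac})$, $f_c(S_{ab})$ determine the third.
\end{lem}
\begin{proof}
If each of $U,U'$ determines $V$, then $h(V)\leq I_h(U;U')$. We use this twice.

(a) Counting the basic blocks of a leader set that starts with $a,b$ gives $h(Z_a,Z_b)\geq\N(\K-1)+(\N-1)(\K-2)$. Therefore $I_h(Z_a;Z_b)\leq\N+\K-2=h(G_{ab})$. Each of $Z_a,Z_b$ determines $(G_{ab},f_a(Z_b))$. Hence $h(G_{ab},f_a(Z_b))\leq h(G_{ab})$.

(b) The variable $Z_a$ is full, and $(f_b,f_c)$ is uniform on $\Qc^2$ for a uniform argument. Lemma~\ref{lem:single} gives $h(G_{ab},G_{ac})=2\N+2(\K-3)$, so $I_h(G_{ab};G_{ac})=2$. By~(a), each of $G_{ab},G_{ac}$ determines all three blocks, whose joint $h$ is therefore at most $2$. Since $h(f_b(S_{ac}),f_c(S_{ab}))=2$, these two determine $f_a(S_{bc})$. The other cases are symmetric.
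\end{proof}

\section{Proof of Theorem~\ref{thm:max}}\label{sec:max}
\subsection{Example}
We outline the argument for $\q=\N=2$ and $g=x_1x_2$. Almost all users request $x_1+x_2$. Two smaller groups request $x_1$ and $x_2$, and one user requests $g$. Take users $a,b,c$ who request $x_1+x_2$, $x_1$ and $x_2$, respectively. By Lemma~\ref{lem:local}(b), the blocks $x_2(S_{ab})$ and $x_1(S_{ac})$ determine each other given $S_{bc}$. So each $a$ contributes three blocks,
\[
x_1(S_{ab}),\qquad x_2(S_{ab}),\qquad x_2(S_{ac}).
\]
We will show that, given the middle blocks, the user who requests $g$ can recover almost all of the outer ones. It also learns $I(x_1x_2;x_2)\approx0.31$ of each middle block. This makes $2.31$ blocks per user $a$, whereas its cache holds $2$.

\subsection{General Proof}
If $g$ is a function of one form, the user retrieves that form by the scheme of~\cite{slfr}. Assume from now on that it is not, so that its space of periods $\Pc$ has codimension at least two.

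\emph{Choice of coordinates.} Let $\chi$ be a nontrivial additive character of $\F_\q$. The functions $\chi_\phi(x)=\chi(\phi(x))$, indexed by the forms $\phi$, are the Fourier basis on $\F_\q^\N$. Let $\Lambda$ be the set of forms at which the indicator of some level set of $g$ has a nonzero Fourier coefficient. A vector $v$ is a period exactly when $\chi_\phi(v)=1$ for all $\phi\in\Lambda$. By duality, $\Lambda$ generates the additive group of all $\phi$ with $\chi_\phi=1$ on $\Pc$. Since $\Pc$ is an $\F_\q$-subspace, this group is the space $\Pc^\perp$ of forms vanishing on $\Pc$.

As $\dim\Pc^\perp\geq2$, there are non-parallel $\phi_1,\phi_2\in\Lambda$. The vectors outside $\ker\phi_2$ span $\F_\q^\N$, so there is a basis $v_1,\ldots,v_\N$ with
\begin{equation}\label{eq:basis}
\phi_1(v_1)=0,\qquad\phi_2(v_i)\neq0\quad\text{for all }i\in[\N].
\end{equation}
Let $\xi_1,\ldots,\xi_\N$ be the dual basis, and put $\xi_0=\xi_1+\cdots+\xi_\N$.

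\emph{Demands.} Suppose that~\eqref{eq:tight} holds for infinitely many $\K$. All limits in $\K$ are taken along these values, after the limit in $n$. Let $\nu=\lfloor\K^{1/3}\rfloor$, and assign the demands as follows.
\begin{itemize}
\item One user $k$ requests $g$.
\item Each nonzero form is requested by one \emph{helper} user.
\item For each $i\in[\N]$, a set $\Bc_i$ of $\nu$ further users requests $\xi_i$.
\item The set $\Ac$ of the remaining $\mu=\K-o(\K)$ users requests $\xi_0$.
\end{itemize}
Because of the helpers, any two users who request non-parallel forms are compatible. For $b\in\bigcup_i\Bc_i$, put $Y_b=(S_{ab})_{a\in\Ac}$. Define
\[
O=\big(\xi_j(Y_b):\ i,j\in[\N],\ j\neq i,\ b\in\Bc_i\big).
\]
Fix $i\in[\N]$. For $\gamma:\F_\q^\N\to\mathbb C$ put
\[
\delta(\gamma)=\frac1{\K\nu}\sum_{b\in\Bc_i}h(\gamma(Y_b)\mid Z_k,O),
\]
and call $\gamma$ \emph{recoverable} if $\delta(\gamma)\to0$ as $\K\to\infty$. By subadditivity, any function of finitely many recoverable functions is recoverable. All functions of $g$, and of $(\xi_j)_{j\in[\N]\setminus\{i\}}$, are recoverable.

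\emph{Averaging along a line.} For $v\neq0$, let $E_v\gamma(x)=\q^{-1}\sum_{\lambda\in\F_\q}\gamma(x+\lambda v)$.

\begin{lem}\label{lem:avg}
Suppose that $\xi_0(v)\neq0$, and that some form $\eta$ with $\eta(v)\neq0$ is parallel to neither $\xi_0$ nor $\xi_i$. If $\gamma$ is recoverable, then so is $E_v\gamma$.
\end{lem}
\begin{proof}
Write ``$\bmod\ v$'' for reduction modulo the line $\F_\q v$. For $b\in\Bc_i$, let
\[
U_b=\big(Y_b\bmod v,\ (Y_j)_{j\in\Bc_i\setminus\{b\}}\big).
\]
We first show that
\begin{equation}\label{eq:noise}
h(S_{ab}\mid U_b)\geq1\qquad\text{for all }a\in\Ac.
\end{equation}
Take a leader set of helpers in which the first $\N-1$ forms vanish at $v$ and the last user, $c$, requests $\eta$. Put $U=(S\bmod v,\ (S_{cj})_{j\notin\{b,c\}})$. By Lemma~\ref{lem:leader}, the basic blocks other than $\eta(S_{bc})$ determine the caches of the first $\N-1$ leaders, hence $S\bmod v$, and hence $U$. Therefore $h(S_{bc}\mid U)\geq1$.

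For $a\in\Ac$ and $j\in\Bc_i$, the users $a,j,c$ are pairwise compatible, so Lemma~\ref{lem:local}(b) applies to them. If $j\neq b$, it shows that $U$ determines $\eta(S_{aj})$, and thus $S_{aj}$. So $U$ determines $U_b$. If $j=b$, it shows that $(U,S_{ab})$ determines $\xi_0(S_{bc})$, and thus $S_{bc}$. Hence $h(S_{ab}\mid U_b)\geq h(S_{ab}\mid U)\geq h(S_{bc}\mid U)\geq1$.

Now let $Y^1=Y_b$, and let $Y^2,\ldots,Y^m$ be copies of $Y_b$ over $U_b$. Write $Y^l=(S^l_{ab})_{a\in\Ac}$. Let $\Tc$ be the set of $m$-tuples of points of $\F_\q^\N$ that agree $\bmod\ v$, so that $|\Tc|=\q^{\N-1+m}$. For each $a\in\Ac$, the variable $(S^1_{ab},\ldots,S^m_{ab})$ lies in $\Tc^n$. It is full, because
\[
h(S^1_{ab},\ldots,S^m_{ab})\geq h(S_{ab}\bmod v)+m\,h(S_{ab}\mid U_b)\geq\N-1+m .
\]
By Lemma~\ref{lem:single}, with $(\tau_1,\ldots,\tau_m)$ uniform on $\Tc$,
\[
h\big(E_v\gamma(S_{ab})\mid\gamma(S^1_{ab}),\ldots,\gamma(S^m_{ab})\big)=H\big(E_v\gamma(\tau_1)\mid\gamma(\tau_1),\ldots,\gamma(\tau_m)\big)=:\varepsilon_m .
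\]
The $\tau_l$ are independent uniform points of a random line, and $E_v\gamma$ takes finitely many values. So $\varepsilon_m\to0$, by the law of large numbers and Fano's inequality.

Let $\Jc\subseteq\Bc_i\setminus\{b\}$ and $Y_\Jc=(Y_j)_{j\in\Jc}$. Each $(X,Y_\Jc,Y^l)$ has the law of $(X,Y_\Jc,Y_b)$. Conditioning first on $\gamma(Y_\Jc)$ and then on all the $\gamma(Y^l)$, we obtain
\begin{equation}\label{eq:pin}
h(E_v\gamma(Y_b)\mid Z_k,O)\leq h(\gamma(Y_\Jc)\mid Z_k,O)+m\,h(\gamma(Y_b)\mid\gamma(Y_\Jc))+\K\varepsilon_m .
\end{equation}
We average as in correlation rounding~\cite{rt}. Choose distinct $j_1,\ldots,j_r\in\Bc_i$ and an index $l\in[r]$ uniformly at random, and set $b=j_l$ and $\Jc=\{j_1,\ldots,j_{l-1}\}$. By the chain rule, the mean of $h(\gamma(Y_b)\mid\gamma(Y_\Jc))$ is at most $h(S)/r\leq\N^2\K/r$. Thus~\eqref{eq:pin} gives
\[
\delta(E_v\gamma)\leq r\,\delta(\gamma)+m\N^2/r+\varepsilon_m .
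\]
Let $\K\to\infty$, then $r\to\infty$, and then $m\to\infty$.
\end{proof}

\begin{lem}\label{lem:all}
Every function on $\F_\q^\N$ is recoverable.
\end{lem}
\begin{proof}
The operator $E_v$ keeps $\chi_\phi$ if $\phi(v)=0$, and annihilates it otherwise. Let $\alpha$ be a form that is not parallel to $\xi_0$. The vectors in $\ker\alpha\setminus\ker\xi_0$ span $\ker\alpha$. So the product $\Pi_\alpha$ of the operators $E_v$ over these vectors keeps exactly the characters $\chi_{\lambda\alpha}$, $\lambda\in\F_\q$.

Up to scaling, there are $\q^{\N-1}$ forms that do not vanish at a given $v\neq0$. If $\q^{\N-1}\geq3$, the form $\eta$ in Lemma~\ref{lem:avg} therefore exists, and every $\Pi_\alpha$ preserves recoverability. In the remaining case $\q=\N=2$, this is true for $\alpha=\xi_i$, with $\eta=\xi_{3-i}$.

Let $\Phi$ be the span of the $\xi_j$ with $j\in[\N]\setminus\{i\}$, that is, the space of forms vanishing at $v_i$. The characters indexed by $\Phi$ are recoverable. We claim that $\chi_\phi$ is recoverable for every $\phi\in\Lambda\setminus\Phi$. Let $\gamma$ be the indicator of a level set of $g$ with a nonzero coefficient at $\phi$.

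Suppose that $\q^{\N-1}\geq3$. The $\q^{\N-1}$ elements of $\phi+\Phi$ are pairwise non-parallel, so two of them, $\alpha$ and $\beta$, are not parallel to $\xi_0$. The function
\[
\Pi_\alpha(\gamma\chi_{\alpha-\phi})=\sum_{\lambda\in\F_\q}c_\lambda\chi_{\lambda\alpha}
\]
is recoverable, and $c_1\neq0$. Multiply it by $\chi_{\beta-\alpha}$. The frequencies become $\beta+(\lambda-1)\alpha$, and only the one with $\lambda=1$ is a multiple of $\beta$. Applying $\Pi_\beta$ leaves $c_1\chi_\beta$. So $\chi_\beta$ is recoverable, and hence so is $\chi_\phi$.

If $\q=\N=2$, take $\alpha=\xi_i\in\phi+\Phi$. The displayed function is then $c_0+c_1\chi_\alpha$, and the claim follows again.

The forms whose characters are recoverable are closed under addition, and they include $\Phi$ and $\Lambda$. So they include $\Phi+\Pc^\perp$. This is the space of all forms, since $\phi_2\notin\Phi$ by~\eqref{eq:basis}.
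\end{proof}

\emph{Counting the cache of user $k$.} Apply Lemma~\ref{lem:all} to an injective function, for each $i\in[\N]$. This gives users $b_i\in\Bc_i$ with $h(Y_{b_i}\mid Z_k,O)=o(\K)$. Put
\[
D=(\xi_i(Y_{b_i}))_{i\in[\N]},\qquad O'=(\xi_j(Y_{b_i}))_{1\leq i<j\leq\N}.
\]
These consist of distinct basic blocks of the leader set $(b_1,\ldots,b_\N)$, so $h(D\mid O')=\N\mu$.

Let $C$ be the collection of all $S_{bc}$ with $b,c\in\bigcup_i\Bc_i$. Then $h(C)\leq\N^3\nu^2=o(\K)$. For $b\in\Bc_i$ and $c\in\Bc_j$ with $i\neq j$, Lemma~\ref{lem:local}(b) shows that $\xi_j(Y_b)$ and $\xi_i(Y_c)$ determine each other given $C$. Using this twice, we see that $(O',C)$ determines $O$. Hence $h(D\mid O)\geq\N\mu-o(\K)$, and
\begin{equation}\label{eq:diag}
I_h(Z_k;D\mid O)\geq\N\mu-o(\K).
\end{equation}

Finally, let $\kappa=I(g(\tau);\xi_2(\tau),\ldots,\xi_\N(\tau))$ for a uniform $\tau\in\F_\q^\N$. By~\eqref{eq:basis}, $\chi_{\phi_1}$ is a zero-mean function of $\xi_2,\ldots,\xi_\N$. It is correlated with a function of $g$, since $\phi_1\in\Lambda$. So $\kappa>0$. The variable $Y_{b_1}$ is full, $Z_k$ determines $g(Y_{b_1})$, and $O$ contains $\xi_j(Y_{b_1})$ for $j\geq2$. Lemma~\ref{lem:single} gives $I_h(Z_k;O)\geq\kappa\mu$. Adding~\eqref{eq:diag},
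\[
\N(\K-1)\geq h(Z_k)\geq I_h(Z_k;O,D)\geq(\N+\kappa)\K-o(\K).
\]
This is false for large $\K$, which proves Theorem~\ref{thm:max}.

\section{Proof of Theorem~\ref{thm:latin}}\label{sec:latin}
\subsection{Example}
Over $\F_5$, let $\Fc$ consist of three files and the functions $x_1+x_2$ and $x_1^3+x_3$. Cubing permutes $\F_5$, so either function can be added to the files for free. Moreover, every subset of $\Fc$ has the same entropy as in the free family obtained by replacing $x_1^3$ with $x_1$.

The proof below shows that~\eqref{eq:tight} requires a transitive group of permutations of $x_1$ that respects the level sets of both functions. Only the shifts $x_1\mapsto x_1+c$ respect those of $x_1+x_2$. A shift with $c\neq0$ does not respect those of $x_1^3+x_3$, because $(x_1+c)^3-x_1^3$ is not constant. So~\eqref{eq:tight} fails for every $\K\geq7$.

\subsection{General Proof}
Fix a file, say the first, and write $x=(x_1,y)$ with $y=(x_2,\ldots,x_\N)$. Let $\Gc$ be the set of functions in $\Fc$ that depend on $x_1$ and on some other variable, and assume that $\Gc\neq\emptyset$. Let $\Gamma_1$ be the group of permutations $\pi$ of $\Qc$ such that $(x_1,y)\mapsto(\pi(x_1),y)$ permutes the level sets of every $g\in\Gc$. We show that $\Gamma_1$ is transitive.

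\emph{Demands.} Users $a,a'$ request $x_1$, users $b,b'$ request $x_2$, and user $c_j$ requests $x_j$ for $j\geq3$. For each $g\in\Gc$, a user $k_g$ requests $g$. This takes at most $|\Fc|+2$ users, and any others request $x_1$. In a leader set of file demands, any file on which $g$ depends can be replaced by $g$. Since $g$ depends on at least two files, both $\{a,b,k_g\}$ and $\{a',b,k_g\}$ are pairwise compatible.

\emph{Resampling the first file.} Let $\tilde S$ be a copy of $S$ over $y(S)$. A tilde denotes the corresponding function of $\tilde S$. Since $(X,\tilde S)$ has the law of $(X,S)$, Lemma~\ref{lem:local} also holds for $\tilde S$. Put
\begin{gather*}
s=x_1(S_{ab}),\qquad u=y(S_{ab}),\qquad s'=x_1(S_{a'b}),\qquad w=(x_1(S_{bk_g}))_{g\in\Gc},\\
V=(s,\tilde s),\qquad T=(w,\tilde w).
\end{gather*}

\begin{lem}\label{lem:resample}
The variable $(V,u)$ is full, and
\begin{equation}\label{eq:three}
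I_h(u;V,T)=0,\qquad I_h(V;T)\leq1,\qquad h\big(g(s,u),g(\tilde s,u)\mid T\big)\leq1\quad(g\in\Gc).
\end{equation}
\end{lem}
\begin{proof}
For the leader set $(b',c_3,\ldots,c_\N,a)$, the block $s$ is basic, and the other basic blocks determine $y(S)$ by Lemma~\ref{lem:leader}. So $h(s\mid y(S))=1$. The same holds for $s'$. Therefore
\begin{equation}\label{eq:fresh}
h(\tilde s\mid S)=h(\tilde s'\mid S)=1 .
\end{equation}
Since $S_{ab}$ is full, so is $(V,u)$.

By Lemma~\ref{lem:local}(a), $(S_{a'b},x_1(Z_b))$ and $(S_{a'b},x_2(Z_{a'}))$ determine each other. In the latter, only $s'$ changes under the resampling. So $(\tilde s',S_{a'b},x_1(Z_b))$ determines $x_1(\tilde Z_b)$, and hence $(V,T)$. It has zero mutual information with $u$, by~\eqref{eq:fresh} and because $Z_b$ is full. This gives the first relation.

By Lemma~\ref{lem:local}(b), $(S_{a'b},w)$ and $(S_{a'b},(x_2(S_{a'k_g}))_{g\in\Gc})$ determine each other. In the same way, $(\tilde s',S_{a'b},w)$ determines $T$ and has zero mutual information with $s$. So $h(V\mid T)\geq h(s\mid T)=1$, which gives the second relation.

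By Lemma~\ref{lem:local}(b) for $a,b,k_g$, both $g(s,u)$ and $g(\tilde s,u)$ are determined by $T$ and the single block $x_2(S_{ak_g})=x_2(\tilde S_{ak_g})$. This gives the third relation.
\end{proof}

\emph{Passing to single symbols.} Fix $g\in\Gc$, and put $z=g(s,u)$ and $\tilde z=g(\tilde s,u)$. Since $g$ is a bijection in a variable other than $x_1$, Lemma~\ref{lem:single} gives $h(z\mid V)=1$. The first relation in~\eqref{eq:three} implies $I_h(z,\tilde z;T\mid V)=0$. Hence $h(z\mid V,T)=1$, and the third relation yields
\begin{equation}\label{eq:zz}
h(\tilde z\mid z,T)=0 .
\end{equation}
It follows that $h(\tilde z\mid z,V)=h(\tilde z\mid z,V,T)=0$. By Lemma~\ref{lem:single}, for all $\alpha,\beta\in\Qc$ there is a map $\sigma^g_{\alpha,\beta}:\Qc\to\Qc$ with
\begin{equation}\label{eq:sigma}
g(\beta,y)=\sigma^g_{\alpha,\beta}(g(\alpha,y))\qquad\text{for all }y .
\end{equation}
This map is unique and is a permutation, because $g(\alpha,\cdot)$ and $g(\beta,\cdot)$ are onto.

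Let $\sigma^g_V$ be the sequence of these permutations indexed by the $n$ entries of $V$. We claim that $T$ determines $\sigma^g_V$. Take copies $z_1,\ldots,z_m$ of $z$ over $(V,T)$. Then $h(z_1,\ldots,z_m\mid V,T)=m$. So the copies have zero mutual information with $(V,T)$, and $(V,z_1,\ldots,z_m)$ is full. By~\eqref{eq:zz}, $(z_l,T)$ determines $\sigma^g_V(z_l)$. Hence
\[
h(\sigma^g_V\mid T)=h(\sigma^g_V\mid T,z_1,\ldots,z_m)\leq h\big(\sigma^g_V\mid(z_l,\sigma^g_V(z_l))_{l\in[m]}\big).
\]
By Lemma~\ref{lem:single}, the right side is the entropy of one permutation given its values at $m$ independent uniform points. This tends to zero as $m\to\infty$, which proves the claim.

Let $\sigma_{\alpha,\beta}=(\sigma^g_{\alpha,\beta})_{g\in\Gc}$, and let $(\alpha,\beta)$ be uniform on $\Qc^2$. By the claim, Lemma~\ref{lem:single} and~\eqref{eq:three},
\[
H(\sigma_{\alpha,\beta})=h(\sigma_V)\leq I_h(V;T)\leq1 .
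\]
For fixed $\alpha$, the map $\beta\mapsto\sigma_{\alpha,\beta}$ is injective, since each $g\in\Gc$ is injective in $x_1$. So $H(\sigma_{\alpha,\beta}\mid\alpha)=1$, and $\sigma_{\alpha,\beta}$ is independent of $\alpha$.

Now fix any $\alpha_0,\beta_0\in\Qc$. By this independence, for every $\alpha$ there is a unique $\pi(\alpha)$ with $\sigma_{\alpha,\pi(\alpha)}=\sigma_{\alpha_0,\beta_0}$. By~\eqref{eq:sigma},
\[
g(\pi(\alpha),y)=\sigma^g_{\alpha_0,\beta_0}(g(\alpha,y))\qquad\text{for all }\alpha,\ y\text{ and }g\in\Gc.
\]
The right side is injective in $\alpha$, so $\pi$ is a permutation. Thus $\pi\in\Gamma_1$ and $\pi(\alpha_0)=\beta_0$, and $\Gamma_1$ is transitive.

\emph{The group structure.} Suppose that $\pi\in\Gamma_1$ fixes a symbol $\alpha$. Since $g(\alpha,\cdot)$ is onto, $\pi$ then fixes every level set of $g$, and so it is the identity. Hence $\Gamma_1$ acts regularly on $\Qc$. If $\Gc$ is empty, let $\Gamma_1$ be any regular cyclic group of permutations of $\Qc$. Define $\Gamma_2,\ldots,\Gamma_\N$ in the same way.

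The product of these groups acts regularly on $\Qc^\N$ and permutes the level sets of every $f\in\Fc$. Identify $\Qc^\N$ with this product by choosing a base point. The level sets of $f$ are then the left cosets of the stabilizer of the level set through the base point. This proves the first part of the theorem.

If $\q$ is prime, each $\Gamma_i$ is the additive group of $\F_\q$. A subgroup of index $\q$ in $\F_\q^\N$ is the kernel of a form, so (b) implies (c). Relabeling symbols does not change the caching problem, so (c) implies (a) by~\cite{slfr}. Finally, (a) implies (b) by definition.

\section{Achievable Scheme in Theorem~\ref{thm:ach}}\label{sec:ach}
\subsection{Example}
Write the symbols $x_1,x_2\in\F^d$ as one sequence $(u_0,\ldots,u_{2d-1})$. A user chooses a filter $c=(c_0,\ldots,c_d)$ and requests the convolution
\[
f_c(x)=\Big(\sum_{l=0}^dc_lu_{j+l}\Big)_{j\in[0:d-1]} .
\]
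Let $P$ be the $d\times d$ matrix with ones on the superdiagonal, $z_2/z_1$ in the lower left corner, and zeros elsewhere. The pencil of $f_c$ is $z_1\sum_lc_lP^l$, and the pencil of the $i$-th file is $z_iI$. These pencils all commute.

Now take $d=2$, $\F=\F_p$ with $p$ odd, and the three filters $(1,\alpha,1)$ with $\alpha\in\{0,1,-1\}$. The requested functions are
\[
\begin{bmatrix}1&\alpha\\0&1\end{bmatrix}x_1+\begin{bmatrix}1&0\\\alpha&1\end{bmatrix}x_2,
\]
and they are Latin. The level set of each one through the origin is the graph of a bijection $\theta_\alpha:x_2\mapsto x_1$. We have
\[
\theta_0^{-1}\theta_1=\begin{bmatrix}0&-1\\1&1\end{bmatrix},\qquad
\theta_0^{-1}\theta_{-1}=\begin{bmatrix}0&1\\-1&1\end{bmatrix}.
\]
These do not commute, since the upper right entries of their two products are $-1$ and $1$. A relabeling conjugates both permutations by the same bijection. For scalar linear functions and any base point, the corresponding permutations have the form $x_2\mapsto o+\lambda(x_2-o)$ with a common $o$, and so they commute. Hence these three functions, together with the files, are not scalar linear up to relabeling. This proves the second statement of Theorem~\ref{thm:ach}.

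\subsection{General Description}
By memory sharing it suffices to achieve the points~\eqref{eq:yma}. We use the MAN placement, in which the sets $\Ic_\Wc$ with $|\Wc|=t$ have equal sizes and all others are empty. We describe the delivery of one position $S_\Wc\in\Qc^\N$ from each of these sets. The same procedure is repeated for the other positions.

\emph{Encoding.} Let $\mathcal E$ be the exterior algebra over $\F$ on generators $e_1,\ldots,e_\K$, with its usual basis $(e_\Wc)$. Let $T_k(z)=\sum_iz_iT_{k,i}$ be the pencil of user $k$. On $\mathcal E\otimes\F^d$, define $\psi_i=\sum_ke_k\otimes T_{k,i}$, where $e_k$ acts by left multiplication. The server computes
\begin{equation}\label{eq:msg}
\Psi(S)=\sum_{i\in[\N]}\psi_i\Big(\sum_{|\Wc|=t}e_\Wc\otimes x_i(S_\Wc)\Big)
=\sum_{|\Vc|=t+1}e_\Vc\otimes\sum_{k\in\Vc}\pm f_k(S_{\Vc\setminus\{k\}}).
\end{equation}
The inner sums are MAN messages with alternating signs, an idea taken from~\cite{slfr}.

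\emph{Delivery and Decoding.} The server sends the coordinates of $\Psi(S)$ in a fixed basis of the image of the linear map $\Psi$. User $k\in\Vc$ knows all the terms of the message for $\Vc$ except its own, and so it decodes.

\emph{Performance.} It remains to show that
\begin{equation}\label{eq:rank}
\operatorname{rank}\Psi\leq d\left[\binom{\K}{t+1}-\binom{\K-\N}{t+1}\right].
\end{equation}
This is trivial if $\K\leq\N$. Otherwise, let $\lambda$ be an indeterminate, and replace $T_k(z)$ by $T_k(z)+\lambda z_kI$ for $k\in[\N]$. The new pencils $T^\lambda_k$ still commute, and $\psi_i$ becomes $\psi^\lambda_i=\psi_i+\lambda e_i\otimes I$. We have
\[
\Big(\sum_iz_i\psi_i^\lambda\Big)^2=\sum_{k<l}e_ke_l\otimes\big(T^\lambda_kT^\lambda_l-T^\lambda_lT^\lambda_k\big)=0 .
\]
So the operators $\psi_i^\lambda$ square to zero and anticommute. This is the known characterization of Manin matrices~\cite[Proposition~1]{cfr}.

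For $\Ic\subseteq[\N]$, let $\psi^\lambda_\Ic$ be the ordered product of the $\psi_i^\lambda$ with $i\in\Ic$. Consider the vectors $\psi^\lambda_\Ic(e_\Jc\otimes u)$, where $\Jc\subseteq[\K]\setminus[\N]$ and $u$ runs over a basis of $\F^d$. Their leading terms in $\lambda$ are $\lambda^{|\Ic|}e_\Ic e_\Jc\otimes u$, so they form a basis of $\mathcal E\otimes\F^d$ over $\F(\lambda)$. Each $\psi^\lambda_i$ sends such a vector either to zero or, up to sign, to a basis vector with $\Ic\neq\emptyset$. The number of basis vectors of degree $t+1$ with $\Ic\neq\emptyset$ is the right side of~\eqref{eq:rank}. This bounds the rank over $\F(\lambda)$, and setting $\lambda=0$ cannot increase the rank. Theorem~\ref{thm:ach} follows.

\begin{rem}
The saving $d\binom{\K-\N}{t+1}$ is also a Betti number of an Ulrich module with $d$ generators and codimension $\K-\N$; see~\cite{es}. The convolutions above were suggested by the Ulrich modules on rational curves.
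\end{rem}

\section{Conclusions}\label{sec:concl}
Under symmetric uncoded placement and over prime alphabets, the scalar linear functions admit no nontrivial free extension by symbol-wise functions. They also account, up to relabeling, for every free family of Latin functions. Over alphabets of size $p^2$, $p$ odd, there are further free families.

We have not classified the free families over composite alphabets. We also do not know whether the hypothesis on periods in Theorem~\ref{thm:max} can be removed, or how large the gaps in the two converses are.

\appendices
\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
By~\eqref{eq:tight} and a diagonal argument, there is a sequence of schemes with $\B\to\infty$, vanishing error, and load at most $r_2+o(1)$. Pass to a subsequence along which each $|\Ic_\Wc|/\B$ converges to a limit $\omega_\Wc$. Let $\Wc$ be a random set with law $\omega$. The memory constraints give $\mathbb E|\Wc|\leq2$.

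Let distinct users $\ell_1,\ldots,\ell_\N$ request distinct files. The converse of~\cite{yma,wtp} states that, up to $o(\B)$, the broadcast is at least as long as the sum over $j$ of the number of symbols requested by $\ell_j$ and cached by none of $\ell_1,\ldots,\ell_j$. Hence
\begin{equation}\label{eq:acyclic}
\sum_{j\in[\N]}\Pr\big[\Wc\cap\{\ell_1,\ldots,\ell_j\}=\emptyset\big]\leq r_2 .
\end{equation}
The average of the left side over all choices of users is $\mathbb E\,r_{|\Wc|}$, because $r_t=\sum_{j\in[\N]}\binom{\K-t}{j}/\binom{\K}{j}$. Each term of this sum is nonincreasing and convex in $t\in[0:\K]$. The term $j=1$ is strictly decreasing, and the term $j=2$ is strictly convex. By Jensen's inequality, $|\Wc|=2$ almost surely, and~\eqref{eq:acyclic} is an equality for every choice of users.

Exchanging $\ell_1$ and $\ell_2$ affects only the term $j=1$. So $\Pr[\ell\in\Wc]$ does not depend on $\ell$, and the term $j=2$ equals $\omega_{\{\ell_1,\ell_2\}}$ plus a constant. Replacing $\ell_2$ by another user (if $\N=2$), or exchanging $\ell_2$ and $\ell_3$ (if $\N\geq3$), affects only this term. Thus pairs that share a user have equal weights, and $\omega$ is uniform on the pairs.

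Let $n$ be the least size of $\Ic_{\{a,b\}}$ over all pairs, and let $S_{ab}$ be the content of the first $n$ positions in $\Ic_{\{a,b\}}$. The remaining positions number $\B-n\binom{\K}{2}=o(n)$. Let $X$ consist of the broadcast together with the content of these remaining positions. The bound on $H(X)$ follows from~\eqref{eq:yma}. The pair $(X,Z_k)$ contains the broadcast and the cache of user $k$, so the second relation in~\eqref{eq:code} is Fano's inequality.

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}
Let $J$ be uniform on $[n]$ and independent of everything else. Since $H(V\mid X)/n\leq H(V_J)$ and $V$ is full, the law of the entry $V_J$ tends to the uniform law on $\Tc$. By subadditivity,
\[
H(\gamma(V)\mid X)/n\leq H(\gamma(V_J)),\qquad H(V\mid\gamma(V),X)/n\leq H(V_J\mid\gamma(V_J)).
\]
In the limit, $h(\gamma(V))\leq H(\gamma(\tau))$ and $h(V\mid\gamma(V))\leq H(\tau\mid\gamma(\tau))$. The left sides add up to $\log_\q|\Tc|$, and so do the right sides. Hence both are equalities.

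\end{document}
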